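# Exact Asymptotic Minimax Risk of Norm-Based Depth under a Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based statistical depth is motivated by the expectation that sampling from a fitted model estimates a depth more accurately than counting observations. We determine the worst-case size of this gain for i.i.d. Gaussian data with unknown mean and covariance, when the norm and the center are fixed in advance. For every norm, in finite or infinite dimension, we find the exact asymptotic minimax constant as an explicit function of the depth. It has three regimes, with transitions at depths $\mathbb P(\chi_1^2>3)\approx0.083$ and $1/2$. An unbiased Monte Carlo estimator attains it with no assumption on the eigenvalues. To first order, this estimator always has less than $2/3$ of the mean squared error of the sample average, and no estimator can guarantee the factor $0.664$. The main tool is a sharp, dimension-free bound on the Hermite weight in degrees one and two of a set of any given Gaussian measure. Below measure $1/2$, the extremal sets are complements of slabs, and they lose their symmetry at the first transition.

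## 1 Introduction

A statistical depth orders observations from the center of a distribution outward (Tukey 1975). For functional data, Zhao, Xu, Yang and Wu (2019) proposed to define and estimate depth through a generative model. Their norm-based depth of a curve $f_{obs}$, relative to a norm $\|\cdot\|$ and a center $f_c$, is
$$
D(\mathbb P)=\mathbb P\big[f:\ \|f-f_c\|\ge\|f_{obs}-f_c\|\big].\tag{1}
$$

Given $n$ curves, one can estimate (1) by the fraction of them that lie in the event. This *sample average* has mean squared error $d(1-d)/n$ at depth $d$. One can also fit a model and count Monte Carlo draws from it. Zhao et al. argue that the second method is more accurate, and illustrate this with normal samples in one and two dimensions. Their theorems give consistency of both methods for a modified RKHS norm, but do not compare them. Two questions remain: 1) Does the gain survive when the fitted parameter is infinite-dimensional? 2) How large a gain can the best estimator guarantee?

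In this paper, we answer both questions for Gaussian processes with unknown mean and covariance. The norm and the center are fixed inputs, as in Algorithm II of Zhao et al., and the mean need not equal $f_c$. The results are as follows.

1. The minimax mean squared error near depth $d$ is asymptotically $V_{\rm norm}(d)/n$, for an explicit function $V_{\rm norm}$. This function is the same for every norm and every dimension.
2. A Monte Carlo estimator attains this constant, with a finite-sample bound valid for all Gaussian laws. Ordinary sampling from the fitted Gaussian process is not even uniformly consistent.
3. We have $V_{\rm norm}(d)<\frac23d(1-d)$ for all $d\in(0,1)$, while $V_{\rm norm}(d)>0.664\,d(1-d)$ near $d=0.19$. The saving that the model guarantees is therefore just over one third.

### 1.1 Related work on Gaussian estimation and inequalities

For a univariate normal sample, the efficient variance for estimating a tail probability is the classical $\phi(z)^2(1+z^2/2)$, where $z$ is the standardized threshold. Best unbiased estimation of normal probabilities goes back to Kolmogorov (1950) and, for multivariate data, to Ghurye and Olkin (1969). Our estimator is this Rao–Blackwell construction, written without matrix inversion. Our contribution is its sharp worst-case risk. Koltchinskii and Zhilova (2021) study efficient estimation of general smooth functionals in normal models, under conditions linking dimension and smoothness. Berrendero et al. (2020) prove consistency for a regularized functional Mahalanobis distance.

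The worst-case risk is governed by the Hermite weight of a set in degrees one and two. In degree one alone, halfspaces are extremal. The level-$k$ inequalities (O'Donnell 2014) bound the weight up to degree two by $e^2d^2\log^2(1/d)$ for sets of small measure $d$. The exact bound found here is asymptotic to $2d^2\log^2(1/d)$.

The closest work is Heilman (2015), which studies degree two alone. He shows that maximizers are bounded by quadrics, and that centered balls in $\mathbb R^k$, $k\ge2$, become unstable when the squared radius exceeds $k+2$. Our first variational step is the same as his. Symmetry breaking for noise stability, a functional involving all degrees, is the subject of the preprint arXiv:2612.31389. We know of no earlier solution for degrees one and two together at every measure.

Three further ideas come from earlier work. Translations and dilations serve as test variations in Gaussian surface area problems (Colding and Minicozzi 2012; Heilman 2022). Quadratic forms are compared through Laplace transforms and added exponential variables by Székely and Bakirov (2003) and Hallman (2024). The normal quantile function is composed with the heat flow by Bakry and Ledoux (1996) and Borell (2003).

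Section 2 defines the variance profiles and states two Gaussian inequalities. Section 3 gives the estimator, and Section 4 the minimax theorem. Section 5 lists numerical values, and Section 6 summarizes. The proofs are in the appendices.

## 2 Variance Profiles in Gaussian Models

### 2.1 Definitions

Let $\mathcal F$ be a separable Banach space and $\|\cdot\|$ a continuous seminorm on it. This covers $\mathbb L^p$ norms, the supremum norm and norms of derivatives, each on a suitable space. We fix $f_c,f_{obs}\in\mathcal F$ with $\|f_{obs}-f_c\|>0$. The data $f_1,\dots,f_n$ are i.i.d. from a Gaussian law on $\mathcal F$, which may be degenerate.

Write $\phi$ and $\Phi$ for the standard normal density and distribution function. Let $Z$ be a standard normal vector in $\mathbb R^k$, with law $\gamma$.

**Definition 1 (Quadratic weight).** For measurable $\psi:\mathbb R^k\to[0,1]$, put
$$
b=\mathbb E[Z\psi(Z)],\qquad M=\mathbb E[(ZZ^T-I)\psi(Z)],\qquad W(\psi)=|b|^2+\tfrac12|M|^2,
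$$
where $|\cdot|$ is the Euclidean or Frobenius norm. For a set $A$, write $W(A)=W(1_A)$.

The projection of $\psi-\mathbb E\psi$ onto polynomials of degree at most two is
$$
Q(z)=b\cdot z+\tfrac12(z^TMz-\operatorname{tr}M),\tag{2}
$$
and $W(\psi)=\mathbb EQ^2$. Centered quadratics are the scores of the Gaussian model, so $W(A)$ is the Cramér–Rao bound for estimating the probability of $A$. Note that $W(A)=W(A^c)$.

For the set $\{z\in\mathbb R:|z+\beta|>\rho\}$, the measure $d$ and the coefficients $b$ and $w=M$ are
$$
\begin{aligned}
d&=\Phi(\beta-\rho)+\Phi(-\beta-\rho),\qquad b=\phi(\rho-\beta)-\phi(\rho+\beta),\\
w&=(\rho-\beta)\phi(\rho-\beta)+(\rho+\beta)\phi(\rho+\beta).
\end{aligned}\tag{3}
$$
Let $d_*=2\Phi(-\sqrt3)\approx0.0833$, and consider the curve
$$
\beta=\sqrt{q\coth q-1},\qquad \rho=q/\beta,\qquad 0<q<\infty.\tag{4}
$$

**Lemma 1.** *Along (4), the measure $d$ increases strictly from $d_*$ to $1/2$.*

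**Definition 2 (Variance profiles).** For $0<d\le d_*$, let $\beta_d=0$ and $\rho_d=\Phi^{-1}(1-d/2)$. For $d_*<d<1/2$, let $(\beta_d,\rho_d)$ be the point of (4) with measure $d$. In both cases set $V(d)=b^2+w^2/2$, using (3). Extend $V$ by $V(0)=0$, $V(1/2)=1/(2\pi)$ and $V(1-d)=V(d)$. Finally, set
$$
V_{\rm norm}(d)=\begin{cases}V(d),&0\le d\le1/2,\\ \phi(z)^2(1+z^2/2)\ \text{ with }z=\Phi^{-1}(d),&1/2<d<1,\end{cases}
$$
and $V_{\rm norm}(1)=0$.

**Lemma 2.** *Both profiles are continuous on $[0,1]$, and $V(d)<\frac23d(1-d)$ for $0<d<1$. There is $d_0\approx0.1908$ with $V(d_0)>0.664\,d_0(1-d_0)$.*

Both lemmas are proved in Appendix A.

### 2.2 Two sharp inequalities

The first inequality holds for all sets. Its proof is in Appendix B.

**Theorem 1.** *Let $k\ge1$, and let $\psi:\mathbb R^k\to[0,1]$ be measurable with $\mathbb E\psi(Z)=d\in(0,1)$. Then*
$$W(\psi)\le V(d).$$
*Up to orthogonal transformations and null sets, equality holds exactly for the indicator of*

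- *$\{|z_1+\beta_d|>\rho_d\}$, if $d<1/2$;*
- *$\{z_1>0\}$, if $d=1/2$;*
- *$\{|z_1+\beta_{1-d}|<\rho_{1-d}\}$, if $d>1/2$.*

The event in (1) has a convex complement. The extremal sets above have this property only when $d\le1/2$. For larger depths we need a second inequality, proved in Appendix C.

**Theorem 2.** *If $A\subset\mathbb R^k$ has a convex complement and $\gamma(A)=d$, then $W(A)\le V_{\rm norm}(d)$. For $1/2\le d<1$, halfspaces attain equality.*

**Remark 1:** Theorem 1 applied to halfspaces shows that $V_{\rm norm}\le V$. It also shows that the classical halfspace formula is strictly smaller than the worst case at every depth in $(0,1/2)$.

## 3 Depth Estimation Procedure and Algorithm

If $\sum c_i=\sum c_i^2=1$, then $\sum c_if_i$ has exactly the law of $f_1$. The following algorithm draws such weights uniformly.

**Algorithm I.** (Input: data $f_1,\dots,f_n$ with $n\ge2$, a Borel set $A\subset\mathcal F$ such as the event in (1), and a Monte Carlo size $N$.)

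1. Draw independent standard normal variables $\xi_1,\dots,\xi_n$, with average $\bar\xi$.
2. Set
$$c_i=\frac1n+\sqrt{\frac{n-1}{n}}\ \frac{\xi_i-\bar\xi}{\big(\sum_l(\xi_l-\bar\xi)^2\big)^{1/2}},$$
and form the curve $\sum_ic_if_i$.
3. Repeat Steps 1–2 independently $N$ times. Return the fraction $\hat D$ of the resulting curves that lie in $A$.

**Theorem 3.** *For every Gaussian law $\mathbb P$ on $\mathcal F$ and every Borel set $A$, the estimator $\hat D$ is unbiased for $d=\mathbb P(A)$, and*
$$
\mathbb E(\hat D-d)^2\le\frac{V(d)}n+d(1-d)\Big(\frac3{n^2}+\frac1N\Big).
$$
*For the event in (1), the bound holds with $V_{\rm norm}$ in place of $V$.*

The proof is in Appendix D.

**Remark 2:** The normalization in Step 2 matters. A draw from the Gaussian process with the empirical mean and covariance instead has weights $c_i=1/n+(\xi_i-\bar\xi)/\sqrt n$. For these weights, $n|c|^2-1\sim\chi^2_{n-1}$.

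In $\mathbb L^2[0,1]$, take $f_c=0$, $\|f_{obs}\|=1$ and $f=\sigma_k\sum_{p\le k}Z_pe_p$. Here the $e_p$ are orthonormal, and $\sigma_k$ is chosen to make the depth equal to $d\in(0,1)$. As $k\to\infty$ with $n$ fixed, $k\sigma_k^2\to1$ and the Gram matrix of the data tends to $I$ in probability. The depth under the fitted process therefore tends to $\mathbb P(\chi^2_{n-1}\ge n-1)$, whatever $d$ is. For $d\ne1/2$, its worst-case risk does not tend to zero with $n$.

## 4 Asymptotic Minimax Risk

Our main statistical result shows that no estimator improves the leading constant for depths in Theorem 3. Its proof is in Appendix D.

**Theorem 4.** *Fix $\mathcal F$, $\|\cdot\|$, $f_c$ and $f_{obs}$ as in Section 2.1. Let $J\subset(0,1)$ be a nonempty open interval, and let $\mathcal P_J$ be the set of Gaussian laws on $\mathcal F$ with $D(\mathbb P)\in J$. Then*
$$
\lim_{n\to\infty}\ n\,\inf_{\tilde D}\ \sup_{\mathbb P\in\mathcal P_J}\mathbb E\big(\tilde D-D(\mathbb P)\big)^2=\sup_{d\in J}V_{\rm norm}(d),
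$$
*where the infimum is over all estimators, possibly randomized. Algorithm I attains the limit if $N/n\to\infty$. The limit is unchanged under either or both of the following restrictions:*

1. *the covariance has infinite rank, provided $\mathcal F$ is infinite-dimensional;*
2. *the mean is known to equal $f_c$, provided $J\subset(0,d_*)$.*

**Remark 3:** For the sample average, the corresponding constant is $\sup_Jd(1-d)$. Take $J$ to be a short interval around the point $d_0$ of Lemma 2. Then no estimator can have asymptotic risk uniformly below $0.664$ times that of the sample average.

## 5 Numerical Illustration

The table evaluates Definition 2. Its last row is the asymptotic minimax risk divided by the risk of the sample average.

| Depth $d$ | 0.01 | 0.05 | $d_*$ | 0.1908 | 0.5 | 0.8 | 0.95 |
|---|---|---|---|---|---|---|---|
| $V_{\rm norm}(d)$ | 0.0028 | 0.0262 | 0.0475 | 0.1027 | 0.1592 | 0.1061 | 0.0250 |
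| Risk ratio | 0.280 | 0.552 | 0.623 | 0.665 | 0.637 | 0.663 | 0.527 |

Zhao et al. flag outliers in their real data example at depth $0.05$. At this level, a correct Gaussian model guarantees a first-order saving of about 45%, and no more. Since $0.05<d_*$, knowing that the mean equals the center does not improve the guarantee.

## 6 Summary and Future Work

For a fixed norm and center, the hardest Gaussian depth estimation problems are one-dimensional. Up to depth $d_*$, a least favorable law is centered at $f_c$. Between $d_*$ and $1/2$, its standardized mean moves away along the curve (4). From depth $1/2$ on, the worst case is approached as the standardized mean tends to infinity.

These results assume that the Gaussian model is correct. They do not cover a center or a norm that depends on the unknown law, such as the modified RKHS norm. Exact constants in those settings would require further arguments.

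# Supplement

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1:** Put $q=\rho\beta$ and $c=2\phi(0)e^{-(\rho^2+\beta^2)/2}$. Then (3) reads
$$b=c\sinh q,\qquad w=c(\rho\cosh q-\beta\sinh q).$$
Hence, for $\beta,\rho>0$,
$$
b=\beta w\iff\beta^2=q\coth q-1.\tag{5}
$$
In particular, $w>0$ along (4).

Along this curve, let a dot denote $q$ times the derivative in $q$, and put $\tau=\rho^2-\beta^2-1$. Direct calculation gives
$$
\dot\beta=\tfrac12\beta\tau,\qquad\dot\rho=\tfrac12\rho(2-\tau),\qquad\dot\tau=\rho^2(2-\tau)-\beta^2\tau.
$$
Also $\beta^2(\tau-1)=1-q^2/\sinh^2q>0$, so $\tau>1$.

Near zero, $\tau=2-2q^2/15+O(q^4)$, so $\dot\tau$ is initially negative. At any zero of $\dot\tau$,
$$\ddot\tau=\rho^2(2-\tau)^2-\beta^2\tau^2=2\beta^2\tau(1-\tau)<0.$$
This is impossible at a first zero. Thus $\dot\tau<0$ and $1<\tau<2$ everywhere.

Since $c\sinh q=\beta w$ and $c\rho\cosh q=(1+\beta^2)w$, we obtain
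$$
\dot d=c(\dot\beta\sinh q-\dot\rho\cosh q)=\tfrac w2\big[2\beta^2(\tau-1)-(2-\tau)\big]=\tfrac w2\big[\tau(2-\tau)-\dot\tau\big]>0.\tag{6}
$$
As $q\to0$, $(\beta,\rho)\to(0,\sqrt3)$. As $q\to\infty$, $\rho-\beta\to0$ and $\rho+\beta\to\infty$. These give the two limits of $d$. ∎

**Proof of Lemma 2:** Continuity follows from the formulas and the limits just found. By symmetry it suffices to treat $d\le1/2$.

Along (4), logarithmic differentiation of $b=c\sinh q$ and $w=b/\beta$ gives $\dot b=\frac12b\tau(\tau-1)$ and $\dot w=\frac12w\tau(\tau-2)$. With (6), this yields
$$
V'=w\tau,\qquad V''=-\frac{\tau^2(2-\tau)-2\dot\tau}{\tau(2-\tau)-\dot\tau}<-\tau<-1\qquad\text{on }(d_*,1/2).\tag{7}
$$
On $(0,d_*)$ we have $V=2\rho^2\phi(\rho)^2$, $V'=w(\rho^2-1)$ and $V''=\rho^4-4\rho^2+1$. So $V'$ is continuous at $d_*$, and $V''$ decreases from $+\infty$ to $-2$ on $(0,d_*)$.

Put $F(d)=V(d)-\frac23d(1-d)$. Since $V'(1/2-)=0$, (7) gives
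$$
F(d)\le\frac1{2\pi}-\frac16+\frac16\Big(\frac12-d\Big)^2<0\qquad(0.29\le d\le1/2).
$$

For the remaining range we evaluate (3) and (4) at two points.

- At $q=3.5$, $\tau\approx1.381>4/3$ and $d\approx0.265>0.26$.
- At $q=2.05$, $\rho-\beta\approx0.879981$ and $\rho+\beta\approx2.995725$. This gives $d_0\approx0.190804$, $V(d_0)\approx0.102661$ and $V'(d_0)\approx0.41200$.

The second evaluation shows that $V(d_0)>0.664\,d_0(1-d_0)$, that $F(d_0)<-0.00026$, and that $|F'(d_0)|<0.0003$.

By the first evaluation and the monotonicity of $\tau$, there is $d_1\in(0,d_*)$ such that $F$ is convex on $[0,d_1]$ and concave on $[d_1,0.26]$. Moreover, $F''<1/3$ on $[0.26,0.29]$. Taylor's formula at $d_0$ therefore gives, on $[d_1,0.29]$,
$$F(d)\le-0.00026+0.0003\times0.2+(0.03)^2/6<0.$$
Convexity and $F(0)=0$ give $F<0$ on $(0,d_1]$. ∎

## B Proof of Theorem 1

We show that a maximizer depending on at least two coordinates must be a ball or its complement. We then exclude this case and solve the one-dimensional problem.

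**Step 1: A maximizer is bounded by a quadric.** The admissible functions form a weakly compact subset of $L^2(\gamma)$, and $W$ is weakly continuous. So a maximizer $\psi$ exists. Its projection $Q$ in (2) is nonconstant, because halfspaces have positive weight.

Choose $t$ so that $A=\{Q>t\}$ has measure $d$. Then
$$
W(A)\ge2\mathbb E[Q1_A]-\mathbb EQ^2=W(\psi)+2\mathbb E[(Q-t)(1_A-\psi)].
$$
The last integrand is nonnegative, so $\psi=1_A$ almost everywhere.

Discard all directions $v$ with $Mv=0$ and $b\cdot v=0$, since $A$ does not depend on them. The set remains a maximizer in the remaining dimension, which we again call $k$. In an orthonormal eigenbasis $(e_i)$ of $M$,
$$Q(z)=\sum_i\Big[b_iz_i+\frac{w_i}2(z_i^2-1)\Big].$$
Call a coordinate $j$ *centered* if $b_j=0$. A centered coordinate has $w_j\ne0$.

**Step 2: Identities for the higher coefficients.** Define
$$
r=1_A-d-Q,\qquad G=(Q-t)(1_A-d)-\tfrac12Q^2=(Q-t)r+\tfrac12Q^2-tQ.\tag{8}
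$$
Put $h(x)=\mathbb Er(Z+x)$ and $g(x)=\mathbb EG(Z+x)$. Subscripts on $g$ and $h$ denote partial derivatives at zero. These are the inner products of $G$ and $r$ with the corresponding Hermite polynomials. Since $r$ is orthogonal to quadratics, $h(x)=O(|x|^3)$.

The function $G$ is locally Lipschitz, with $\partial_iG=(w_iz_i+b_i)r$ almost everywhere. Hence
$$\partial_ig(x)=w_i\,\partial_ih(x)+(w_ix_i+b_i)h(x).$$
Differentiating at zero gives
$$
g_i=g_{ij}=0,\qquad g_{ijl}=w_ih_{ijl},\qquad g_{ijlp}=w_ih_{ijlp}+b_ih_{jlp}.\tag{9}
$$
Now insert the last expression in (8) into $\mathbb E[Z_jG]=0$ and $\mathbb E[(Z_j^2-1)G]=0$. Using the orthogonality of $r$, we get
$$
\sum_ig_{iij}=2(t-w_j)b_j,\tag{10}
$$
$$
\tfrac12\sum_iw_ih_{iijj}+\sum_ib_ih_{ijj}=w_j(t-w_j)-b_j^2.\tag{11}
$$

**Step 3: Optimality under changes of the Gaussian law.** Let $P$ be any nondegenerate Gaussian law on $\mathbb R^k$ with $P(A)=d$. Standardizing $P$ turns $A$ into a set $A'$ with $\gamma(A')=d$. Affine maps preserve quadratics, so
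$$
\mathbb E_Pr^2\ge d(1-d)-W(A')\ge d(1-d)-W(A)=\mathbb E_\gamma r^2.
$$
Since $r^2=(1_A-d)^2-2t(1_A-d)-2G$, we conclude that
$$
P(A)=d\quad\Longrightarrow\quad\mathbb E_PG\le\mathbb E_\gamma G.\tag{12}
$$

For $\theta=(x,U)$ near zero, with $U$ symmetric, take $P_\theta=\mathcal N(x,I+U-xx^T)$. The expectation $\mathbb E_\theta G$ is smooth in $\theta$. By the heat equation, its Taylor series is that of $\exp(\frac12\sum S_{ij}\partial_i\partial_j)g(x)$ with $S=U-xx^T$. The same rule applies to $1_A$. Therefore
$$
P_\theta(A)=d+\ell(\theta)+O(|\theta|^2),\qquad\mathbb E_\theta G=\mathbb E_\gamma G+\tfrac18B(\theta,\theta)+O(|\theta|^3),
$$
where $\ell(\theta)=b\cdot x+\frac12\sum_iw_iU_{ii}$ and
$$
B(\theta,\theta')=2\sum g_{ijl}(x_iU'_{jl}+x'_iU_{jl})+\sum g_{ijlp}U_{ij}U'_{lp}.
$$
As $\ell\neq0$, every vector in $\ker\ell$ is tangent to a curve on which $P_\theta(A)=d$. Thus (12) gives our first condition.

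**(a)** *The form $B$ is negative semidefinite on $\ker\ell$. In particular, if $\theta\in\ker\ell$ and $B(\theta,\theta)=0$, then $B(\theta,\theta')=0$ for all $\theta'\in\ker\ell$.*

Next let $j$ be centered, and take $\theta=(\varepsilon e_j,ue_je_j^T)$. Both $1_A$ and $G$ are even in $z_j$. Up to errors $O((\varepsilon^2+|u|)^3)$, the expansions are
$$
P_\theta(A)=d+\frac{w_ju}2+\frac{h_{jjjj}}{24}(3u^2-2\varepsilon^4),\qquad
\mathbb E_\theta G=\mathbb E_\gamma G+\frac{g_{jjjj}}{24}(3u^2-2\varepsilon^4).
$$
Since $w_j\ne0$, the constraint $P_\theta(A)=d$ has a solution $u=O(\varepsilon^4)$. Then (12) gives our second condition.

**(b)** *Every centered coordinate satisfies $g_{jjjj}=w_jh_{jjjj}\ge0$.*

**Step 4: If $k\ge2$, then $M$ is a multiple of the identity.** Assume $k\ge2$, and suppose first that $b\ne0$. For $v\perp b$, the vector $\theta=(v,0)$ lies in $\ker\ell$ and has $B(\theta,\theta)=0$. Every symmetric $U$ occurs in some $(x,U)\in\ker\ell$. So (a) gives $\sum_iv_ig_{ijl}=0$ for all $j,l$.

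The symmetric tensor $(g_{ijl})$ is therefore a multiple of $b\otimes b\otimes b$. By (10), $b$ is an eigenvector of $M$. Choose the eigenbasis so that $b=b_1e_1$. Then
$$
g_{111}=2(t-w_1)b_1,\qquad\text{and all other }g_{ijl}\text{ vanish}.\tag{13}
$$
If $b=0$, (13) holds because $G$ is even. In both cases the coordinates $2,\dots,k$ are centered.

Let $j$ be centered. By (9) and (13), $h_{ijj}=0$ for all $i$. Using (9) again, $g_{iijj}=w_ih_{iijj}=w_jh_{iijj}$. Together with (11), this gives
$$
g_{iijj}=0\ \text{ if }w_i\ne w_j,\qquad\sum_ig_{iijj}=2w_j(t-w_j).\tag{14}
$$
If $i\ne j$ are both centered and $w_i=w_j$, then $G$ is invariant under rotations of their plane. In that case
$$g_{iiii}=g_{jjjj}=3g_{iijj}.\tag{15}$$

*Case $b=0$.* For $i\neq j$, take $\theta=(0,e_ie_i^T/w_i-e_je_j^T/w_j)\in\ker\ell$. By (14) and (15),
$$
B(\theta,\theta)=\begin{cases}g_{iiii}/w_i^2+g_{jjjj}/w_j^2,&w_i\ne w_j,\\ \frac43\,g_{jjjj}/w_j^2,&w_i=w_j.\end{cases}
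$$
Conditions (a) and (b) force $g_{jjjj}=0$ for every $j$. All $g_{iijj}$ then vanish, and (14) gives $w_j=t$ for every $j$.

*Case $b\ne0$.* Put $\theta_i=(-w_ie_1/(2b_1),\,e_ie_i^T)\in\ker\ell$. For $j\ge2$, (13) gives $B(\theta_j,\theta_j)=g_{jjjj}$, which is zero by (a) and (b). Hence $g_{iijj}=0$ for all $i,j\ge2$, and (14) gives $g_{11jj}=2w_j(t-w_j)$. By (a) once more,
$$
0=B(\theta_j,\theta_1)=-\frac{w_j}{b_1}g_{111}+g_{11jj}=2w_j(w_1-w_j).
$$

In both cases, $M=wI$ with $w\ne0$, coordinate 2 is centered, and $h_{2222}=0$.

**Step 5: Exclusion of $k\ge2$.** Passing to the complement if necessary, assume $w>0$. Put $Y(z)=\frac12|z+b/w|^2$. Then $A=\{Y>y\}$ for some $y>0$, and
$$G=w(Y-y)_+-wd(Y-y)-\tfrac12w^2(Y-\mathbb E_\gamma Y)^2.$$
Under $\gamma$, the Laplace transform of $Y$ at $s$ is $\zeta^ae^{\lambda(\zeta-1)}$, where
$$\zeta=(1+s)^{-1},\qquad a=k/2,\qquad\lambda=|b|^2/(2w^2).$$

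Let $Y_j$ be $Y$ plus $j$ independent standard exponential variables. This multiplies the transform by $\zeta^j$. Let $p_j$ be the density of $Y_j$ at $y$, and let $S_j=\mathbb P(Y_j>y)$. Let $G_j$ be the expectation of $G$ with $Y$ replaced by $Y_j$. Conditioning on $Y_j$ gives
$$S_{j+1}-S_j=p_{j+1},\qquad \mathbb E(Y_{j+1}-y)_+-\mathbb E(Y_j-y)_+=S_{j+1}.$$
Since $\mathbb E(Y_j-\mathbb EY)^2=\operatorname{Var}Y+j+j^2$, it follows that
$$
G_{j+1}-G_j=w(S_{j+1}-d)-w^2(j+1).\tag{16}
$$

Put $\delta=\zeta-1$. Multiplying the transform by $\delta^m$ corresponds to taking the forward difference $\Delta^m$ in $j$. The $m$-th difference of the laws of $Y_j$ has total variation $O(2^m(1+m)^2)$, even with a quadratic weight. Power series in $\delta$ with radius greater than 2 can therefore be evaluated term by term.

Shifting the mean of coordinate 2 to $x$ multiplies the transform by $e^{x^2\delta/2}$. Thus
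$$\mathbb P(Z+xe_2\in A)=d+\tfrac12p_1x^2+\tfrac18(p_2-p_1)x^4+O(x^6).$$
The left side also equals $d+wx^2/2+h(xe_2)$. Since $h_{2222}=0$, we obtain $p_1=p_2=w$.

We also have $p_2^2>p_1p_3$. For $\lambda=0$, this follows from $p_j=e^{-y}y^{a+j-1}/\Gamma(a+j)$. For $\lambda>0$,
$$p_j=e^{-\lambda-y}(y/\lambda)^{(a+j-1)/2}I_{a+j-1}(2\sqrt{\lambda y}).$$
The claim is then the Turán inequality for modified Bessel functions: $I_\nu(x)^2>I_{\nu-1}(x)I_{\nu+1}(x)$ for $\nu,x>0$ (Thiruvenkatachar and Nanjundiah 1951). Hence $p_3<p_2$. By (16),
$$
\Delta S_0=w,\quad\Delta^2S_0=0,\qquad\Delta G_0=\Delta^2G_0=0,\quad\Delta^3G_0=w(p_3-p_2)<0.\tag{17}
$$

Now change the variance of coordinate 2 to $1-\varepsilon$. Also shift the mean of coordinate 1 so that $\lambda$ becomes $\lambda+\varepsilon/2+\eta$. Call the resulting law $P$. The transform of $Y$ is multiplied by
$$
(1+\varepsilon\delta)^{-1/2}e^{(\varepsilon/2+\eta)\delta}=\exp\Big(\eta\delta+\frac{\varepsilon^2\delta^2}4-\frac{\varepsilon^3\delta^3}6+\cdots\Big).
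$$
For small complex $(\varepsilon,\eta)$, this multiplier is analytic and uniformly bounded on $|\delta|\le3$. The resulting series for $P(A)$ and $\mathbb E_PG$ are thus analytic in $(\varepsilon,\eta)$.

By (17) and the implicit function theorem, $P(A)=d$ has a solution $\eta=O(\varepsilon^3)$. For small $\varepsilon>0$ we have $\varepsilon/2+\eta>0$, so the required mean shift exists. By (17) again,
$$\mathbb E_PG-\mathbb E_\gamma G=\frac{w(p_2-p_3)}6\,\varepsilon^3+O(\varepsilon^4)>0.$$
This contradicts (12). Hence $k=1$.

**Step 6: The one-dimensional problem.** Now $Q(z)=bz+w(z^2-1)/2$.

If $w=0$, then $A$ is a half-line, say $\{z>c\}$. Since $w=c\phi(c)$, we get $c=0$ and $d=1/2$.

If $w>0$, then after a reflection $A=\{|z+\beta|>\rho\}$, with $\beta=b/w\ge0$ and $\rho>0$. There are two possibilities.

- If $\beta=0$, then $h_{1111}=2\rho(\rho^2-3)\phi(\rho)$. Condition (b) gives $\rho\ge\sqrt3$, so $d\le d_*$.
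- If $\beta>0$, then (5) places $(\beta,\rho)$ on the curve (4). Lemma 1 gives $d_*<d<1/2$.

In both cases $(\beta,\rho)=(\beta_d,\rho_d)$. If $w<0$, the same argument applies to $A^c$, and $d>1/2$.

For each $d$, exactly one candidate remains up to orthogonal transformations. A maximizer exists, so it is this candidate, whose weight is $V(d)$. ∎

## C Proof of Theorem 2

Theorem 1 covers $d\le1/2$, and the cases $d\in\{0,1\}$ are trivial. So consider convex sets $K=A^c$ with $0<\gamma(K)\le1/2$. Put
$$v(x,s)=\Phi^{-1}\big(\mathbb P(x+\sqrt s\,Z\in K)\big),\qquad p=\nabla_xv,\qquad H=\nabla_x^2v.$$
Ehrhard's (1983) inequality states that $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations of convex sets. Applied to translates of $K$, it gives $H\preceq0$.

At $(x,s)=(0,1)$, we have $v\le0$, and the coefficients of $1_K$ are
$$
b=\phi(v)p,\qquad M=\phi(v)(H-vpp^T).\tag{18}
$$
Halfspaces maximize $|b|$ at a given measure, by the Neyman–Pearson lemma. Thus $|p|\le1$. We claim that
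$$
F(K):=|p|^2+\tfrac12|H|^2\le1.\tag{19}
$$
The claim proves the bound, because (18) gives
$$
W(K)=\phi(v)^2\big[F(K)-v\,p^THp+\tfrac12v^2|p|^4\big]\le\phi(v)^2(1+v^2/2).
$$
Halfspaces have $|p|=1$ and $H=0$, so they attain equality.

Suppose that the supremum of $F$ over these convex sets exceeds 1. We first show that it is attained. By the Cauchy–Schwarz inequality,
$$M\succeq bb^T/\Phi(v)-\Phi(v)I.$$
For $v<0$ we have $\phi(v)/\Phi(v)>|v|$, so (18) gives $-I/|v|\preceq H\preceq0$. Hence $F(K)\le1+k/(2v^2)$, and the measures along a maximizing sequence stay away from zero.

Apply Blaschke's selection theorem in an increasing sequence of balls. A subsequence of the indicators then converges in $L^2(\gamma)$ to the indicator of a convex set $K$. Since $F$ is continuous in $(\gamma(K),b,M)$, this set attains the supremum.

If $\gamma(K)=1/2$, then $F(K)=2\pi W(K)\le1$ by Theorem 1. So $\gamma(K)<1/2$, and the sets $(K-x)/\sqrt s$ are admissible for $(x,s)$ near $(0,1)$. Their values of $F$ are
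$$F(x,s)=s|p(x,s)|^2+\tfrac12s^2|H(x,s)|^2.$$
This function has a local maximum at $(0,1)$. Therefore $\mathcal LF\le0$ there, where
$$\mathcal L=\tfrac12\Delta_x-\partial_s-v\,p\cdot\nabla_x.$$

The heat equation gives $(\frac12\Delta_x-\partial_s)v=\frac12v|p|^2$. Differentiating once and twice in $x$ yields
$$
\mathcal Lp=\tfrac12|p|^2p,\qquad\mathcal LH=\tfrac12|p|^2H+p(Hp)^T+(Hp)p^T+vH^2.
$$
At $s=1$, it follows that
$$
\begin{aligned}
\mathcal L(s|p|^2)&=|p|^4-|p|^2+|H|^2,\\
\mathcal L(\tfrac12s^2|H|^2)&=-|H|^2+\tfrac12|p|^2|H|^2+2|Hp|^2+v\operatorname{tr}H^3+\tfrac12|\nabla H|^2.
\end{aligned}
$$
Adding these gives
$$\mathcal LF=|p|^2(F-1)+2|Hp|^2+v\operatorname{tr}H^3+\tfrac12|\nabla H|^2.$$
At $(0,1)$ every term is nonnegative, since $F>1$, $v<0$ and $H\preceq0$. So every term vanishes. The first forces $p=0$, and the third forces $H=0$. This contradicts $F>1$ and proves (19). ∎

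## D Proofs of Theorems 3 and 4

**Proof of Theorem 3:** We may assume $0<d<1$. A Gaussian element of $\mathcal F$ can be represented as an almost surely convergent series $f=m+\sum_pZ_pe_p$, with $e_p\in\mathcal F$ and independent standard normal $Z_p$ (Bogachev 1998). Let $W_j$ be the squared norm of the degree-$j$ Hermite component of $1_A(f)$. Then $\sum_{j\ge1}W_j=d(1-d)$.

Apply Theorem 1 to $\mathbb E[1_A(f)\mid Z_1,\dots,Z_k]$ and let $k\to\infty$. This gives $W_1+W_2\le V(d)$.

For the event in (1), apply Theorem 2 to the sets
$$\Big\{z\in\mathbb R^k:\ \Big\|m-f_c+\sum_{p\le k}z_pe_p\Big\|\ge L\Big\},$$
where $L$ is not an atom of $\|f-f_c\|$. Let $k\to\infty$, and then let $L\uparrow\|f_{obs}-f_c\|$ through such values. The indicators converge in $L^2$ and $V_{\rm norm}$ is continuous, so $W_1+W_2\le V_{\rm norm}(d)$.

The weights in Algorithm I satisfy $\sum c_i=\sum c_i^2=1$, which proves unbiasedness. Let $c,c'$ be independent weight vectors. Given them, the Gaussian coordinates of $\sum c_if_i$ and $\sum c_i'f_i$ have correlation $T=c\cdot c'$. By Mehler's formula, the two indicators have conditional covariance $\sum_{j\ge1}T^jW_j$. Consequently,
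$$
\operatorname{Var}\hat D=\frac{d(1-d)}N+\Big(1-\frac1N\Big)\sum_{j\ge1}W_j\,\mathbb ET^j.\tag{20}
$$

Here $T=[1+(n-1)\Theta]/n$, where $\Theta$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. This variable is symmetric, with $\mathbb E\Theta^2=1/(n-1)$ and $\mathbb E\Theta^4=3/(n^2-1)$. Hence
$$
\mathbb ET=\mathbb ET^2=\frac1n,\qquad\mathbb ET^3=\frac{3n-2}{n^3},\qquad\mathbb ET^4\le\frac{3n^2-2}{n^4}.
$$
Since $|T|\le1$, we have $\mathbb ET^j\le3/n^2$ for all $j\ge3$. Substitution in (20) completes the proof. ∎

**Proof of Theorem 4:** The upper bound follows from Theorem 3.

For the lower bound, fix $d\in J$ and $(\beta,\rho)$ with $\mathbb P(|Z_1+\beta|>\rho)=d$. Take $b,w$ from (3), and put $W=b^2+w^2/2>0$. For $u$ near zero, consider the model
$$
f=f_c+\frac X\rho\,(f_{obs}-f_c),\qquad X\sim\mathcal N(\beta+bu,\ 1+wu).\tag{21}
$$
Its depth $D(u)=\mathbb P_u(|X|\ge\rho)$ lies in $J$ for small $u$. The score at $u=0$ is $Q=bz+w(z^2-1)/2$, where $z=X-\beta$. So the Fisher information $\mathcal I(0)$ and the derivative $D'(0)$ both equal $W$.

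Let $\pi$ be a smooth prior density with small compact support and finite Fisher information $\mathcal I_\pi$. The van Trees inequality (Gill and Levit 1995) states that every estimator satisfies
$$
\int\mathbb E_u\big(\tilde D-D(u)\big)^2\pi(u)\,du\ \ge\ \frac{\big(\int D'\pi\big)^2}{n\int\mathcal I\pi+\mathcal I_\pi}.
$$
Multiply by $n$, let $n\to\infty$, and then shrink the support of $\pi$ to zero. The lower limit of $n$ times the minimax risk is therefore at least $D'(0)^2/\mathcal I(0)=W$.

For $d<1/2$, choose $(\beta_d,\rho_d)$, which gives $W=V_{\rm norm}(d)$. For $d\ge1/2$, let $\beta\to\infty$ with the measure held at $d$. The set converges to a half-line, so $W\to V_{\rm norm}(d)$. Taking the supremum over $d\in J$ proves the lower bound.

It remains to treat the two restrictions. If $d<d_*$, then $\beta_d=b=0$, so every law in (21) has mean $f_c$.

For infinite rank, add $\varepsilon f'$ to (21), where $f'$ is an independent centered Gaussian element with a fixed covariance of infinite rank. Even if both $X$ and $f'$ are revealed, the Fisher information at zero is still $W$. Let $A_\varepsilon$ be the event in (1) for the perturbed curve, and let $D_\varepsilon(u)$ be its probability. As $\varepsilon\to0$, dominated convergence gives
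$$D_\varepsilon(0)\to d,\qquad D_\varepsilon'(0)=\mathbb E[Q1_{A_\varepsilon}]\to W.$$
Apply the van Trees bound for each small $\varepsilon>0$, and then let $\varepsilon\to0$. The perturbation preserves the mean, so the two restrictions can be imposed together. ∎
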